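# Optimality conditions and the exact order of a minimum for problems with analytic quasiconvex data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider problems with $m$ inequality constraints whose data are real analytic and quasiconvex on an open convex subset of $\mathbf R^n$. No constraint qualification and no pseudoconvexity are assumed, and all gradients may vanish. We show that a finite sequence of linear multiplier rules decides whether a feasible point is a global minimizer. Unless the objective is constant on the feasible set, the same rules give the exact order $p$ with which it grows away from the solution set near a minimizer. This order is always an integer. A point is an isolated minimizer of integer order $\nu$ if and only if it is one along all regular polynomial arcs of degree at most $\nu+1$, and degree $\nu$ does not suffice. For polynomials of degree at most $D$ we obtain $p\le D^{\min(n,m+1)}$, which is sharp for even $D$. For rational polynomials with exponents written in unary, the optimality of a rational point and the number $p$ are determined in polynomial time. We also give a growth criterion of Fritz John type for continuous quasiconvex data which have only a finite Taylor expansion at the point.

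*Keywords:* Quasiconvex programming; Higher-order optimality conditions; Isolated minimizers; Parabolic local minimum; Error bounds

## 1. Introduction

The Karush–Kuhn–Tucker conditions are necessary for optimality under a constraint qualification, and sufficient under suitable generalized convexity. Quasiconvexity alone is not enough, because the gradient of a quasiconvex function may vanish at a point which is not a minimizer. The classical theorems of Arrow and Enthoven [3] and Mangasarian [11] avoid this difficulty by additional hypotheses, such as a nonzero gradient or pseudoconvexity of the objective.

Ginchev and Ivanov [9] weakened the last hypothesis to second-order pseudoconvexity [8], in order to close the gap between the necessary and the sufficient conditions for a global minimum. They also studied isolated minimizers of order two, and introduced parabolic local minimizers, for which the objective is tested along parabolas only. Their work suggests three questions about the problem

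$$\text{Minimize}\quad f_0(x)\quad\text{subject to}\quad x\in X,\quad f_i(x)\le 0,\quad i=1,\dots,m. \tag{P}$$

Can global optimality be decided from derivatives at the point, with neither pseudoconvexity nor a constraint qualification? Can the order of the minimum be found when it is not two? Which curves should replace the parabolas?

Partial answers are known. Characterizations of optimality without a constraint qualification exist for convex problems [1,5,7]. For polynomial problems they follow from the Positivstellensatz [13], although the decision problem is co-NP-hard [12]. For quasiconvex problems there are characterizations by subdifferentials which are defined through whole sublevel sets [18]. Isolated minimizers of any order can be characterized by lower limits of difference quotients [17], but these limits remain to be evaluated. Bounds for the related Hölder exponents of convex quadratic and convex polynomial systems are given in [19] and [6].

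We answer the three questions under the following assumption.

**(A)** *The set $X\subset\mathbf R^n$ is open and convex, and $f_0,\dots,f_m$ are real analytic and quasiconvex on $X$.*

The proofs have two ingredients. First, an odd root of each function is comparable with a linear form plus a sum of even powers of linear forms (Theorem 1). Second, a procedure with at most $m+1$ steps, each a linear multiplier rule, assigns a level to the objective and to each active constraint. The multipliers give upper estimates for the nearly optimal points. Where no further multipliers exist, we construct curves on which these estimates are attained (Theorem 2).

Sections 2 and 3 contain these two ingredients. Section 4 characterizes the global minimizers. Section 5 contains the main result, which gives the exact order of a minimum. Section 6 treats tests along curves and includes a version for nonsmooth data. Polynomial problems are considered in Section 7, and Section 8 compares the results with earlier ones.

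## 2. Local estimates for a quasiconvex function

A function on a convex set is *quasiconvex* if its sublevel sets are convex. Pointwise limits of quasiconvex functions are quasiconvex. We write $s^+=\max(s,0)$ and $s^-=\max(-s,0)$. Roots of odd order are taken in $\mathbf R$.

Let $r$ be a positive integer. We say that $f$ has an *expansion of order $r$* at $0$ if it is continuous near $0$ and

$$f(x)=f(0)+P_1(x)+\dots+P_r(x)+o(\|x\|^r),$$

where $P_j$ is a homogeneous polynomial of degree $j$. An expansion of order $r=\infty$ means that $f$ is analytic near $0$.

The first lemma is known (see [4]).

**Lemma 1.** *If a quasiconvex polynomial $g$ on $\mathbf R^n$ is bounded above on some line with direction $d$, then $g(x+td)=g(x)$ for all $x$ and $t$. In particular, a quasiconvex polynomial which is bounded above is constant.*

**Proof.** Given $x$, choose $c$ such that the closed convex set $\{g\le c\}$ contains both $x$ and the line. Then it contains $x+\mathbf Rd$. A nonconstant polynomial of one variable which is bounded above tends to $-\infty$ at both ends, so it is not quasiconvex. □

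For the rest of this section $f$ is quasiconvex on a convex neighbourhood of $0$, has an expansion of order $r\le\infty$ at $0$, and satisfies $f(0)=0$. For finite $j\le r$ put

$$V_0=\mathbf R^n,\qquad V_j=\{d\in V_{j-1}\mid P_j(d)=0\}.$$

**Lemma 2.**

(a) *$V_j$ is a linear subspace, and $P_j(x+d)=P_j(x)$ for $x\in V_{j-1}$, $d\in V_j$.*

(b) *If $j$ is even, then $P_j>0$ on $V_{j-1}\setminus V_j$.*

(c) *If $j$ is odd and $V_j\ne V_{j-1}$, then $V_{j-1}=\mathbf R^n$ and $P_j$ is the $j$th power of a nonzero linear form.*

**Proof.** Suppose that $V_{j-1}$ is a subspace. On it, $P_j$ is the limit of $t^{-j}f(t\,\cdot)$ as $t\to+0$, hence it is quasiconvex. By Lemma 1 its zeros there are exactly its directions of invariance. This proves (a) by induction. For even $j$ and $x\in V_{j-1}$ we have $0=P_j(0)\le\max(P_j(x),P_j(-x))=P_j(x)$, which gives (b).

In case (c), choose a small $b\in V_{j-1}$ with $P_j(b)<0$ and $f(b)<0$. Then $f<0$ on a neighbourhood $U$ of $b$, so $f(tx)\le0$ for $x\in U$ and $t\in[0,1]$. Let $k$ be the least index with $P_k\not\equiv0$. It follows that $P_k\le0$ on $U$.

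If $k<j$, then $b\in V_k$. By (a), $P_k\le0$ near $0$, and hence everywhere. This contradicts Lemma 1. Thus $k=j$ and $V_{j-1}=\mathbf R^n$. Since $P_j$ takes both signs, the complement of the subspace $V_j$ is disconnected. Therefore $V_j$ is a hyperplane, and (a) completes the proof. □

Choose linear coordinates $y_1,\dots,y_n$ and numbers $n_1\le\dots\le n_n$, each either a positive integer not exceeding $r$ or $\infty$, such that

$$V_j=\{x\mid y_s=0\text{ for all }s\text{ with }n_s\le j\}.$$

By Lemma 2(c), only $n_1$ can be odd, and in that case $n_s>n_1$ for $s\ge2$.

**Definition 1.** A *model* of $f$ at $0$ consists of an odd integer $\kappa$, a linear form $a$ and pairs $(b_s,e_s)$, defined as follows.

- If $n_1$ is finite and odd, choose the sign of $y_1$ so that $P_{n_1}$ is a positive multiple of $y_1^{n_1}$. Put $\kappa=n_1$, $a=y_1$, and $(b_s,e_s)=(y_s,n_s/\kappa)$ for all $s\ge2$ with $n_s<\infty$.
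- Otherwise put $\kappa=1$, $a=0$, and $(b_s,e_s)=(y_s,n_s)$ for all $s$ with $n_s<\infty$.

We call $a$ the *root gradient*, since it is a positive multiple of the gradient of $f^{1/\kappa}$ at $0$. We put $\rho(x)=\sum_s|b_s(x)|^{e_s}$.

**Theorem 1** *(Two-sided estimate).* *The exponents $e_s$ are even integers. There are constants $0<c\le C$ such that near $0$*

$$c\,(a(x)^++\rho(x))-C\,a(x)^--R(x)\le f(x)^{1/\kappa}\le C\,(a(x)^++\rho(x))-c\,a(x)^-+R(x), \tag{1}$$

*where $R=0$ if $r=\infty$, and $R(x)=o(\|x\|^{r/\kappa})$ if $r$ is finite.*

**Proof.** If all $n_s$ are infinite, then all $P_j$ vanish and the claim is clear. Otherwise write $x=(y,z)$, where $y=(y_1,\dots,y_l)$ collects the coordinates with finite $n_s$.

*Step 1: the principal part.* Give $y_s$ the weight $1/n_s$ and the coordinates of $z$ the weight $1/r$, where $1/\infty=0$. Put $\delta_ty=(t^{1/n_s}y_s)_s$. Let $\omega$ be the least weighted degree of a monomial in the Taylor polynomial, or series, of $f$. Let $g(y,z)$ be the sum of the terms of weighted degree $\omega$.

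All $P_j$ vanish for $y=0$, and the monomial $y_1^{n_1}$ is present. Hence $0<\omega\le1$, $g(0,z)=0$, and $g$ is a polynomial in $y$. As $t\to+0$,

$$t^{-\omega}f(\delta_ty,t^{1/r}z)\to g(y,z) \tag{2}$$

uniformly for bounded $y$ and $z$, with $z$ small if $r=\infty$. For finite $r$ we use here that the remainder is $o(t)$, because $n_s\le r$. Thus $g(\cdot,z)$ is quasiconvex, and for finite $r$ so is $g$ itself.

The point $(\delta_ty,t^{1/r}z)$ is the barycentre of $(0,(l+1)t^{1/r}z)$ and the $l$ points on the $y_s$-axes with coordinates $(l+1)t^{1/n_s}y_s$. At each of these points $f=O(t)$. By quasiconvexity, $f(\delta_ty,t^{1/r}z)\le O(t)$. If $\omega<1$, this gives $g(\cdot,z)\le0$, so $g(y,z)=g(0,z)=0$ by Lemma 1. This contradicts the choice of $\omega$. Therefore $\omega=1$.

If $r$ is finite, then $g$ does not depend on $z$, by Lemma 1 and $g(0,z)=0$. If $r=\infty$, then $g(y,z)\to g(y,0)$ as $z\to0$, uniformly for bounded $y$. Write $g(y)=g(y,0)$ and $\sigma(y)=\sum_s|y_s|^{n_s}$. Use (2) with $t=\sigma(y)+\|z\|^r$ in the first case and $t=\sigma(y)$ in the second. We obtain

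$$f(x)=g(y)+o(\sigma(y))+o(\|x\|^r)\qquad(x\to0), \tag{3}$$

where the last term is absent for $r=\infty$.

*Step 2: if $y\ne0$ and $g(y)\le0$, then $a(y)<0$.* Let $j=\min\{n_s\mid y_s\ne0\}$. Obtain $y'$ from $y$ by replacing the coordinates with $n_s\neq j$ by zero. For $t\ge1$ the point $t^{-1/j}\delta_ty$ lies between $0$ and $\delta_ty$, and $g(\delta_ty)=tg(y)\le0$. Hence $g(t^{-1/j}\delta_ty)\le0$. Letting $t\to\infty$ gives $g(y')\le0$.

Now $g(y')=P_j(y',0)$ and $(y',0)\in V_{j-1}\setminus V_j$. By Lemma 2, $j$ is odd, $j=n_1$, and $a(y)=a(y')<0$.

*Step 3: the exponents.* If $\kappa=1$, they are even by Lemma 2(c). Let $\kappa>1$, fix $s$ with $2\le s\le l$, and let $h(u,v)$ be the restriction of $g$ to the coordinate plane with $u=y_1$, $v=y_s$. As a polynomial in $u$, it has odd degree $\kappa$ and a constant positive leading coefficient. Also $h(0,v)=c'v^{n_s}$ with $c'>0$.

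Choose $u$ so negative that $h(u,2)\le h(0,1)$. Quasiconvexity gives

$$u\,\frac{\partial h}{\partial u}(0,1)+c'n_s\le0 .$$

Hence $h$ contains a monomial $uv^\beta$. Its weighted degree is $1$, so $n_s/\kappa=n_s-\beta$ is an integer. It is even, because $n_s$ is even and $\kappa$ is odd.

*Step 4: the inequalities.* Put $G=g^{1/\kappa}$ and $\mu=|a|+\rho$. The functions $G,a,\rho,\mu$ are all multiplied by $t^{1/\kappa}$ under $\delta_t$.

Consider the compact set $\{y\mid\mu(y)=1\}$. On it, $G>0$ where $a^-=0$, by Step 2. Also $G<0$ where $a^++\rho=0$, by Definition 1. Compactness and homogeneity give constants $0<c\le C$ with

$$G+Ca^-\ge2c\mu,\qquad C(a^++\rho)-G\ge2c\mu .$$

We have $\sigma^{1/\kappa}\le\mu$ and $|A^{1/\kappa}-B^{1/\kappa}|\le2|A-B|^{1/\kappa}$ for real $A,B$. So (3) yields $|f^{1/\kappa}-G|\le c\mu+R$ near $0$, and (1) follows. □

The case $\kappa>1$ is not limited to odd powers of smooth functions.

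**Example 1.** Let $f(x_1,x_2)=s^3+x_1^4s$, where $s=Mx_1^2-x_2$. Let $\psi_\alpha(x_1)$ be the unique real root $s$ of $s^3+x_1^4s=\alpha$. Then

$$\{f\le\alpha\}=\{x_2\ge Mx_1^2-\psi_\alpha(x_1)\}.$$

Here $\psi_0=0$, $\psi_{-\alpha}=-\psi_\alpha$, and $\psi_\alpha(x_1)=\alpha^{1/3}\psi_1(\alpha^{-1/6}x_1)$ for $\alpha>0$. The function $\psi_1$ is smooth, and it is analytic in $1/x_1$ at infinity, so $\psi_1''$ is bounded. Consequently $f$ is quasiconvex when $2M\ge\sup|\psi_1''|$.

The origin is the only stationary point of $f$, and it is not a minimizer. The model there is $\kappa=3$, $a=-x_2$, with the single pair $(x_1,2)$.

## 3. Primal and dual estimates

Let $S$ be the feasible set of (P) and $\bar x\in S$. Let $I(\bar x)$ be the set of active constraints and $I=\{0\}\cup I(\bar x)$. From now on we normalize

$$\bar x=0,\qquad f_0(\bar x)=0.$$

Suppose that each $f_i$, $i\in I$, has a model $\kappa_i$, $a_i$, $(b_{is},e_{is})_s$. Under (A) we always use the models with $r=\infty$. The constants in (1) can be taken common to all $i$. Put

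$$u_i=f_i^{1/\kappa_i},\qquad\varphi_i=c(a_i^++\rho_i)-Ca_i^-,\qquad\Phi_i=C(a_i^++\rho_i)-ca_i^- .$$

Fix nonnegative integers $w_i$, $i\in I$, called *weights*. We study the system $u_i\le\varepsilon^{1/w_i}$, $i\in I$. For all $\varepsilon\in[0,1]$ we use the conventions

$$\varepsilon^{1/0}=0,\qquad\varepsilon^{1/\infty}=1.$$

Thus $\varepsilon^{1/q}$ is nondecreasing in $q$, and weight zero means that the inequality is not relaxed.

**Definition 2** *(Multiplier procedure).* Each $i\in I$ has a *level* $q_i$, initially $\infty$. For an integer $q\ge0$ put, with the current levels,

$$F(q)=\operatorname{span}\big(\{a_i\mid q_i\le q\}\cup\{b_{is}\mid e_{is}q_i\le q\}\big).$$

A pair $(q,\lambda)$ is *admissible* if

$$\lambda_i\ge0\ \ (i\in I),\qquad\lambda_i=0\ \text{ when }w_i>q,\qquad\sum_{i\in I}\lambda_ia_i\in F(q). \tag{4}$$

In one *step* we consider the admissible pairs which have $\lambda_i>0$ for some $i$ with $q_i=\infty$. We take one with the least $q$, and set $q_i=q$ for all such $i$. This $q$ is the *value* of the step. The procedure stops when no step is possible.

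There are at most $|I|$ steps. Unless otherwise stated, $q_i$ and $F(q)$ denote the final levels and spaces. Clearly $q_i\ge w_i$.

**Lemma 3.** *The values of the successive steps are nondecreasing. If $(q,\lambda)$ is admissible at the end of the procedure and $\lambda_i>0$, then $q_i\le q$.*

**Proof.** A step with value $q$ does not change $F(q')$ for $q'<q$. A pair with $q'<q$ which could be used after this step could therefore have been used before it. This proves the first claim.

For the second, consider the moment when all steps with values at most $q$ have been made. Then $F(q)$ is already final. If $i$ still had level $\infty$, another step with value at most $q$ would follow. □

**Lemma 4** *(Dual estimate).* *There is a constant $M$ with the following property. If $\varepsilon\in[0,1]$ and $\varphi_i(x)\le\varepsilon^{1/w_i}$ for all $i\in I$, then*

$$|a_i(x)|+\rho_i(x)\le M\varepsilon^{1/q_i}\quad\text{if }q_i<\infty,\qquad|\xi(x)|\le M\|\xi\|\,\varepsilon^{1/q}\quad\text{if }\xi\in F(q).$$

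**Proof.** At any stage of the procedure the first estimate implies the second, since it gives $b_{is}(x)=O(\varepsilon^{1/(e_{is}q_i)})$. We prove the first by induction on the steps.

Let the next step use $(q,\lambda)$. If $\lambda_i>0$, then $\varphi_i(x)\le\varepsilon^{1/q}$, and therefore $a_i(x)\le\varepsilon^{1/q}/c$. By (4) and the induction hypothesis, $\sum\lambda_ia_i(x)=O(\varepsilon^{1/q})$. Hence $|a_i(x)|=O(\varepsilon^{1/q})$ for each $i$ with $\lambda_i>0$. For these $i$ we also get $c\rho_i(x)\le\varphi_i(x)+Ca_i(x)^-\le O(\varepsilon^{1/q})$. □

Let $Q$ consist of $\infty$ and all positive numbers among $w_i$, $q_i$, $e_{is}q_i$. The space $F(q)$ can differ from $F(q-1)$ only if $q\in Q$. For $q\in Q$ let $W_q$ be the common kernel of the spaces $F(q')$ with $q'<q$, and put

$$D_q=\{d\in W_q\mid a_i(d)<0\text{ for all }i\text{ with }w_i<q\le q_i\}.$$

A *scale* is a nondecreasing function $\tau:\{0,1,\dots,\infty\}\to[0,1]$ such that $\tau(0)=0$ and $\tau(eq)^e\le\tau(q)$ for all $q$ and all integers $e\ge1$. For instance, $\tau(q)=\varepsilon^{1/q}$ is a scale for every $\varepsilon\in[0,1]$.

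**Lemma 5** *(Primal estimate).* *Each $D_q$ is nonempty and open in $W_q$. Fix any $d_q\in D_q$, $q\in Q$. For every sufficiently small $\eta>0$ there is $c_1>0$ such that, for every scale $\tau$, the point $x=\eta\sum_{q\in Q}\tau(q)d_q$ satisfies*

$$\Phi_i(x)\le\tau(w_i)-c_1\tau(q_i),\qquad i\in I. \tag{5}$$

**Proof.** Take $q'=q-1$ if $q$ is finite, and take $q'$ larger than all finite elements of $Q$ if $q=\infty$. Then $W_q$ is the kernel of $F(q')$, and the indices in the definition of $D_q$ are those with $w_i\le q'<q_i$.

If $D_q$ were empty, Gordan's theorem would give a nonzero $\lambda\ge0$, supported on these indices, such that $\sum\lambda_ia_i$ vanishes on $W_q$. Then $(q',\lambda)$ would be admissible, contrary to Lemma 3. Openness is clear.

Let $\eta\le1$. Below, $M$ denotes constants independent of $\eta$ and $\tau$. We have $b_{is}(d_q)=0$ for $q>e_{is}q_i$. Hence $|b_{is}(x)|\le M\eta\,\tau(e_{is}q_i)$, and since $e_{is}\ge2$,

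$$\rho_i(x)\le M\eta^2\tau(q_i).$$

Also $a_i(d_q)=0$ for $q>q_i$. Consider two cases.

(1) Let $q_i=w_i$. Then $|a_i(x)|\le M\eta\,\tau(w_i)$. So $\Phi_i(x)\le\tau(w_i)/2$ for small $\eta$, which gives (5).

(2) Let $q_i>w_i$. Then $q_i\in Q$ and $\beta=-a_i(d_{q_i})>0$. All terms of $a_i(x)$ with $w_i<q\le q_i$ are nonpositive, so

$$a_i(x)\le M\eta\,\tau(w_i)-\beta\eta\,\tau(q_i).$$

The function $s\mapsto Cs^+-cs^-$ is increasing and has Lipschitz constant $C$. Therefore

$$\Phi_i(x)\le CM\eta\,\tau(w_i)-(c\beta\eta-CM\eta^2)\,\tau(q_i),$$

which gives (5) for small $\eta$. □

A *regular arc* is a polynomial map $\gamma:\mathbf R\to\mathbf R^n$ with $\gamma(0)=0$ and $\gamma'(0)\ne0$.

**Lemma 6.** *Let $k\ge1$ be an integer and $\xi\notin F(k-1)$ a linear form. There is a regular arc $\gamma$ of degree at most $k$ such that $\xi(\gamma'(0))\ne0$ and*

$$\Phi_i(\gamma(t))\le(t^k)^{1/w_i},\qquad i\in I,\quad t\in[0,1].$$

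**Proof.** Let $q^*$ be the least element of $Q$ with $q^*\ge k$. Then $W_{q^*}$ is the kernel of $F(k-1)$, so $\xi$ does not vanish on it. Since $D_{q^*}$ is open in $W_{q^*}$, we can choose the $d_q$ so that $\xi(\sum_{q\ge k}d_q)\ne0$.

Put $\tau(0)=0$, $\tau(\infty)=t$, and $\tau(q)=t^{\lceil k/q\rceil}$ otherwise. This is a scale, because $e\lceil k/(eq)\rceil$ is an integer not less than $k/q$. The point of Lemma 5 is then a polynomial $\gamma(t)$ of degree at most $k$, with $\gamma'(0)=\eta\sum_{q\ge k}d_q$. The inequalities follow from (5). □

Under (A) we fix a closed ball $B\subset X$ with centre $0$ on which $\varphi_i\le u_i\le\Phi_i$ for $i\in I$, the inactive constraints are negative, and $f_0\le1$. Put

$$K(\varepsilon)=\{x\in B\mid u_i(x)\le\varepsilon^{1/w_i},\ i\in I\}.$$

For a linear form $\xi$ let $q(\xi)=\min\{q\mid\xi\in F(q)\}$, where $\min\emptyset=\infty$. The sign $\asymp$ means that each side is at most a constant times the other.

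**Theorem 2** *(Exact estimates).* *Let* (A) *hold. For any weights, any linear form $\xi$ and any $i\in I$, as $\varepsilon\to+0$,*

$$\max_{x\in K(\varepsilon)}|\xi(x)|\asymp\varepsilon^{1/q(\xi)},\qquad\max_{x\in K(\varepsilon)}\big(\varepsilon^{1/w_i}-u_i(x)\big)\asymp\varepsilon^{1/q_i}.$$

*In particular, the levels and the spaces $F(q)$ do not depend on the choices made in Definitions 1 and 2.*

**Proof.** The upper bounds follow from Lemma 4 for finite levels and from the compactness of $B$ for infinite ones.

For the lower bounds take $\tau(q)=\varepsilon^{1/q}$ in Lemma 5, with $\eta$ small. The resulting point $x$ lies in $K(\varepsilon)$, and (5) gives the second lower bound. For the first we may assume $q(\xi)>0$. Then $q(\xi)\in Q$, and we choose $d_{q(\xi)}$ with $\xi(d_{q(\xi)})\ne0$. The terms of $\xi(x)$ with $q>q(\xi)$ vanish, and those with $q<q(\xi)$ are $o(\varepsilon^{1/q(\xi)})$. □

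**Remark 1.** The weights $w_0=0$ and $w_i=\kappa_i$, $i\in I(\bar x)$, give the exact sensitivity of the local optimal value:

$$-\min\{f_0(x)\mid x\in B,\ f_i(x)\le\varepsilon,\ i=1,\dots,m\}\asymp(\varepsilon^{1/q_0})^{\kappa_0}.$$

## 4. Necessary and sufficient conditions for a global minimum

Let (A) hold. For $i\in I$ let $Z_i$ be the common kernel of $a_i$ and all $b_{is}$. It is the subspace of directions $d$ such that $f_i(td)=0$ for all small $t$. We use the following implication, for $y\in X$ and $i\in I$:

$$f_i(y)<0\quad\Longrightarrow\quad f_i(ty)<0\ \text{ for all small }t>0. \tag{6}$$

Indeed, $t\mapsto f_i(ty)$ is nonpositive, analytic and nonconstant on $[0,1]$.

**Theorem 3** *(Dual conditions for a global minimum).* *Let* (A) *hold. The feasible point $\bar x$ is a global minimizer of* (P) *if and only if there are an integer $N$ with $0\le N\le\min(m,n)$ and nonnegative vectors $\lambda^1,\dots,\lambda^N,\lambda$, indexed by $I(\bar x)$, such that*

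$$\sum_{i\in I(\bar x)}\lambda_i^ha_i=0\ \text{ on }L_{h-1}\quad(h=1,\dots,N),\qquad a_0+\sum_{i\in I(\bar x)}\lambda_ia_i=0\ \text{ on }L_N. \tag{7}$$

*Here $L_0=\mathbf R^n$ and $L_h=L_{h-1}\cap\bigcap\{Z_i\mid\lambda_i^h>0\}$. If all active constraints are negative at some point of $X$, one can take $N=0$.*

**Proof.** Suppose that (7) holds, and let $x\in S\cap B$. By (1), $a_i(x)\le0$ for $i\in I(\bar x)$. If $x\in L_{h-1}$, then (7) gives $a_i(x)=0$ whenever $\lambda_i^h>0$. For these $i$, (1) gives $\rho_i(x)=0$, so $x\in L_h$.

By induction $x\in L_N$. Hence $a_0(x)\ge0$, and $f_0(x)\ge0$ by (1). Thus $\bar x$ is a local minimizer. It is a global one by (6) and the convexity of $S$.

Conversely, let $\bar x$ be a global minimizer. Run the procedure with all weights zero, so that every step has value $0$. If $q_0=\infty$, Theorem 2 gives a feasible point with $f_0<0$, which is impossible. So some step assigns a level to the index $0$.

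Let $\lambda^1,\dots,\lambda^N$ be the multipliers of the preceding steps. Before step $h$ the kernel of $F(0)$ is $L_{h-1}$. Thus these multipliers, together with the multiplier of step $N+1$ normalized by $\lambda_0=1$, satisfy (7). We have $N\le m$. After deleting the steps with $L_h=L_{h-1}$ we also have $N\le n$.

Finally, let $f_i(y)<0$ for all $i\in I(\bar x)$. Then $a_i(y)<0$ by (6) and (1). So (7) forces $\lambda^1=\dots=\lambda^N=0$. □

**Example 2.** Consider the problem from [9, Example 2]: minimize $x^3$ subject to $x\le0$. The point $0$ satisfies the first- and second-order Karush–Kuhn–Tucker conditions. Both root gradients equal $x$, so $a_0+\lambda a_1\ne0$ for $\lambda\ge0$. Theorem 3 rejects the point.

## 5. The exact order of a minimum

Let $S^*$ be the set of global minimizers of (P). In this section the weights are

$$w_0=\kappa_0,\qquad w_i=0\quad(i\in I(\bar x)), \tag{8}$$

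so that $K(\varepsilon)=\{x\in S\cap B\mid f_0(x)\le\varepsilon\}$.

**Theorem 4** *(Exact order).* *Let* (A) *hold and let $\bar x=0$ be a global minimizer. Use the weights* (8), *and let $p$ be the least integer $p\ge0$ such that $F(q)=F(p)$ for all $q\ge p$. Then $p=0$ if and only if $f_0$ is constant on $S$. If $p\ge1$, the following statements hold.*

(a) *There is $A>0$ such that $f_0(x)\ge A\operatorname{dist}(x,S^*)^p$ for all $x\in S\cap B$.*

(b) *There is a regular arc $\gamma$ of degree at most $p$, feasible for small $t\ge0$, with*

$$\operatorname{dist}(\gamma(t),S^*)\asymp t,\qquad f_0(\gamma(t))\asymp t^p\qquad(t\to+0).$$

*Hence* (a) *fails in every neighbourhood of $\bar x$ for every smaller positive real exponent.*

(c) *There are distinct indices $j_1,\dots,j_h\in I$, where $h\ge0$ and at most $n-1$ of them are constraints, such that*

$$p=\kappa_0\,e_{j_1s_1}\cdots e_{j_hs_h}\quad\text{for some }s_1,\dots,s_h.$$

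**Proof.** Since $u_0\ge0$ on $K(\varepsilon)$, Theorem 2 gives $q_0=\kappa_0$. Let $V=W_\infty$ be the kernel of $F(p)$. By (1),

$$f_i=0\ \text{ on }V\cap B\quad\text{whenever }q_i<\infty, \tag{9}$$

and this includes $i=0$. Lemma 4 with $\varepsilon=f_0(x)$ gives

$$\operatorname{dist}(x,V)\le Mf_0(x)^{1/p},\qquad x\in S\cap B. \tag{10}$$

If $p=0$, then $S\cap B\subset V$. So $f_0=0$ on $S\cap B$, and by analyticity along segments $f_0=0$ on $S$. From now on let $p\ge1$. Statement (b) will show that $f_0$ is then not constant on $S$. By (10), $S^*\cap B\subset V$. Since $S^*$ is convex, $S^*\subset V$.

(a) Apply Lemma 5 with $\tau(\infty)=1$ and $\tau=0$ elsewhere. We get a point $z\in V\cap\operatorname{int}B$ at which all $f_i$ with $q_i=\infty$ are negative. They remain negative on a closed ball $B'\subset B$ with centre $z$ and radius $\delta>0$.

Let $x\in S\cap B$, and write $x=x'+x''$ with $x'\in V$ and $x''\perp V$. Put $\theta=\|x''\|$. If $\theta=0$, then $x\in S^*$ by (9). Otherwise put

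$$y=\frac{\delta x+\theta\,(z-\delta x''/\theta)}{\delta+\theta}=\frac{\delta x'+\theta z}{\delta+\theta}.$$

The point $y$ lies in $V$, and it lies between $x$ and a point of $B'$. The constraints with $q_i=\infty$ hold at $y$ by quasiconvexity. Together with (9) this gives $y\in S^*$. Moreover $\|y-x\|\le\theta\operatorname{diam}(B)/\delta$. Now (10) implies (a).

(b) Apply Lemma 6 with $k=p$ and $\xi\in F(p)\setminus F(p-1)$. For small $t$ the arc is feasible and $f_0(\gamma(t))\le t^p$. The form $\xi$ vanishes on $S^*$ and $\xi(\gamma'(0))\ne0$, so $\operatorname{dist}(\gamma(t),S^*)\asymp t$. The lower bound for $f_0(\gamma(t))$ follows from (a).

(c) Let $q\ne\kappa_0$ be a positive finite level, and let $(q,\lambda)$ be the pair used in the first step with value $q$. At that moment $(q-1,\lambda)$ is not admissible, although it satisfies the restriction imposed by the weights. Hence $F(q)\ne F(q-1)$ at that moment. All levels assigned so far are less than $q$. Therefore $q=e_{js}q_j$ for some $j,s$ with $0<q_j<q$.

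Since $F(p)\ne F(p-1)$, the number $p$ is either a level or has the form $e_{js}q_j$. Applying the previous observation repeatedly, we find that either $p=\kappa_0$ or there is a chain

$$\kappa_0=q_{j_1}<q_{j_2}<\dots<q_{j_h}<p$$

in which the term after $q_{j_g}$ is $e_{j_gs_g}q_{j_g}$. This gives the product formula.

If $j_g$ is a constraint, then $a_{j_g}\notin F(q_{j_g}-1)$, by Lemma 3 applied to a multiplier supported on $j_g$ alone. So $\dim F(q)$ increases at each such level, and also at $p$. Hence at most $n-1$ constraints occur in the chain. □

We call $p$ the *order of the minimum* at $\bar x$.

**Example 3.** With $f$ from Example 1, consider the problem

$$\text{Minimize}\quad x_3^3\quad\text{subject to}\quad f(x_2,x_3)\le0,\quad x_1^4-x_2\le0.$$

At the origin $\kappa_0=3$, $a_0=x_3$, $a_1=-x_3$ and $a_2=-x_2$. The constraints have the pairs $(x_2,2)$ and $(x_1,4)$.

The relation $a_0+a_1=0$ proves global optimality and gives $q_0=q_1=3$. Then $x_2$ enters $F(6)$, so $q_2=6$. Finally $x_1$ enters $F(24)$. Thus $p=24$, and this order is attained on the arc $(t,t^4,Mt^8)$.

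## 6. Conditions for an isolated local minimum of order $\nu$

The feasible point $\bar x=0$ is an *isolated local minimizer of order $\nu$* if $f_0(x)\ge A\|x\|^\nu$ for some $A>0$ and all feasible $x$ near $0$.

**Theorem 5** *(Primal and dual conditions).* *Let* (A) *hold, let $\bar x=0$ be feasible, and let $\nu$ be a positive integer. The following statements are equivalent.*

(i) *$\bar x$ is an isolated local minimizer of order $\nu$.*

(ii) *For the weights* (8), *$F(\nu)$ contains all linear forms.*

(iii) *For every regular arc $\gamma$ of degree at most $\nu+1$ there is $A>0$ such that $f_0(\gamma(t))\ge A\|\gamma(t)\|^\nu$ for all small $t\ge0$ with $\gamma(t)\in S$.*

**Proof.** If (ii) holds, Lemma 4 with $\varepsilon=f_0(x)^+$ gives $\|x\|\le M(f_0(x)^+)^{1/\nu}$ on $S\cap B$. This is (i). Clearly (i) implies (iii).

If (ii) fails, Lemma 6 with $k=\nu+1$ gives a regular arc which, for small $t\ge0$, is feasible and satisfies $f_0(\gamma(t))\le t^{\nu+1}$. So (iii) fails. □

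**Example 4.** The degree $\nu+1$ cannot be lowered. Minimize $x_2$ subject to $x_1^{2\nu}-x_2\le0$. The minimum at the origin has order $2\nu$.

Let $\gamma$ be a nonconstant polynomial arc of degree at most $\nu$ starting at the origin. If $\gamma_2\equiv0$, it is infeasible for small $t>0$. Otherwise $|\gamma_2(t)|\ge At^\nu$ for small $t$. In both cases it passes the test in (iii).

For $\nu=2$ we see that an isolated parabolic local minimizer of order two in the sense of [9] need not be an isolated minimizer of order two, even for convex polynomial data. Under (A), cubic arcs give an exact test.

For growth conditions of Fritz John type, analyticity is not needed. In the next theorem the functions need not be differentiable at any point other than $\bar x$.

**Theorem 6** *(Conditions for nonsmooth data).* *Let $X$ be open and convex, and let $f_0,\dots,f_m$ be continuous and quasiconvex on $X$. Suppose that $f_i$, $i\in I$, have expansions of finite order $\nu$ at the feasible point $\bar x=0$. Use the corresponding models and the weights $w_i=\kappa_i$, $i\in I$. The following statements are equivalent.*

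(i) *There is $A>0$ such that $\max_{i\in I}f_i(x)\ge A\|x\|^\nu$ for all $x$ near $0$.*

(ii) *$F(\nu)$ contains all linear forms.*

(iii) *The inequality in* (i) *holds for small $t\ge0$ along each regular arc of degree at most $\nu+1$, with $A$ depending on the arc.*

*Each of them implies that $\bar x$ is the unique global minimizer and an isolated local minimizer of order $\nu$.*

**Proof.** Suppose that (ii) holds and (i) fails. Then there are $x_k\to0$, $x_k\ne0$, with $f_i(x_k)^+=o(\|x_k\|^\nu)$ for all $i\in I$. By Theorem 1,

$$\varepsilon_k:=\max_{i\in I}\big(\varphi_i(x_k)^+\big)^{\kappa_i}=o(\|x_k\|^\nu).$$

Lemma 4 gives $\|x_k\|\le M\varepsilon_k^{1/\nu}=o(\|x_k\|)$, a contradiction. Thus (ii) implies (i), and (i) clearly implies (iii).

If (ii) fails, take the arc of Lemma 6 with $k=\nu+1$. Theorem 1 gives $u_i(\gamma(t))\le t^{(\nu+1)/\kappa_i}+o(t^{\nu/\kappa_i})$. Hence $f_i(\gamma(t))^+=o(t^\nu)$ for all $i\in I$, and (iii) fails.

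Finally, (i) gives $f_0(x)\ge A\|x\|^\nu$ at feasible points near $0$. If $y\ne0$ were feasible with $f_0(y)\le0$, the points of the segment $[0,y]$ near $0$ would violate this inequality. □

The generalized convexity assumptions of [9] are made only at the point $\bar x$. Theorems 4 and 5 do not hold under such assumptions.

**Example 5.** Let $f_0=(x_2^3-x_1^4)^2+x_2^8$, with no constraints. The origin is its only zero, so $f_0$ is quasiconvex and second-order pseudoconvex at this point. On every regular arc $f_0$ vanishes to order $6$ or $8$.

Near $0$ we have either $|x_2|^3\le x_1^4/2$ and $f_0\ge x_1^8/4$, or $|x_2|\ge c\|x\|^{4/3}$. Hence $f_0\ge A\|x\|^{32/3}$. This order is attained on the curve $(t^3,t^4)$, which also underlies [9, Example 4]. So the exact order is not an integer, and regular arcs do not detect it.

## 7. Problems with polynomial data

**Theorem 7.** *Let* (A) *hold with polynomial data of degree at most $D$, and let $f_0$ be nonconstant on $S$. At every global minimizer,*

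$$p\le(\deg f_0)\,D^{\min(n-1,m)}\le D^{\min(n,m+1)}.$$

*For even $D$ the last bound is attained for all $n$ and $m$.*

**Proof.** By Definition 1, $\kappa_0\le\deg f_0$ and $\kappa_ie_{is}\le\deg f_i$. The bound follows from Theorem 4(c).

For sharpness put $N=\min(n,m+1)$. Minimize $x_N^D+\sum_{j>N}x_j^2$ subject to $x_i^D\le x_{i+1}$ for $1\le i<N$, adding inactive constraints if necessary. The origin is the only minimizer. On the feasible arc $(t,t^D,\dots,t^{D^{N-1}},0,\dots,0)$ the objective equals $t^{D^N}$. □

**Corollary 1.** *Let $f_1,\dots,f_m$ be convex polynomials on $\mathbf R^n$ of degree at most $D$, where $D\ge1$, and let $\bar x\in S=\{x\mid f_i(x)\le0,\ i=1,\dots,m\}$. There is $M$ such that near $\bar x$*

$$\operatorname{dist}(x,S)\le M\big(\max_if_i(x)^+\big)^{1/D^{\min(n,m)}}.$$

*For even $D$ this exponent cannot be improved in general.*

**Proof.** Minimize $t$ over $(x,t)\in\mathbf R^{n+1}$ subject to $f_i(x)\le t$ and $t\ge0$. The solution set is $S\times\{0\}$. The objective and the last constraint are linear, so they contribute no factors in Theorem 4(c). Hence $p\le D^{\min(n,m)}$. Apply Theorem 4(a) with $t=\max_if_i(x)^+$.

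For sharpness put $N=\min(n,m)$, and take the system $x_i^D\le x_{i+1}$ for $i<N$, $x_N^D\le0$, with the arc from the previous proof. □

In the next theorem a polynomial is given by its nonzero terms, with rational coefficients in binary and exponents in unary, as in [16]. Neither $n$, nor $m$, nor the degree is fixed. Quasiconvexity is assumed and is not tested, since testing it is NP-hard [2].

**Theorem 8.** *Let the data be rational polynomials satisfying* (A), *and let $\bar x$ be a rational feasible point. In deterministic polynomial time one can decide whether $\bar x$ is a global minimizer and, if it is, compute the multipliers in* (7) *and the number $p$. The set $X$ is not needed as input.*

**Proof.** We use the polynomial solvability of linear equations and linear programs [14]. Let $D$ be the largest degree.

*Step 1: the size of the subspaces $V_j$.* Fix one function $f$. Multiply $f(\bar x+x)-f(\bar x)$ by a positive common denominator. The result has integer coefficients whose absolute values have sum at most $H$, where $H\ge1$ and $\log H$ is polynomial in the input size. We do not expand this polynomial. For rational $d$, the values $P_j(d)$ and $\nabla P_j(d)$ are obtained in polynomial time from the coefficients of $f(\bar x+td)$ and $\nabla f(\bar x+td)$ as polynomials in $t$.

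By Lemma 2(a) and Euler's identity,

$$V_j=\{d\in V_{j-1}\mid\nabla P_j(y)d=0\text{ for all }y\in V_{j-1}\}.$$

It follows by induction that all $V_j$ are rational subspaces. Put $\Lambda_j=V_j\cap\mathbf Z^n$, and let $\pi$ be the orthogonal projection onto $V_j^\perp$. Then $\pi\Lambda_{j-1}$ is a lattice of rank $k=\dim V_{j-1}-\dim V_j$ and determinant $\det\Lambda_{j-1}/\det\Lambda_j$. For $z\in\Lambda_{j-1}\setminus\Lambda_j$,

$$1\le|P_j(z)|=|P_j(\pi z)|\le H\|\pi z\|^j,$$

so $\|\pi z\|\ge1/H$.

By Minkowski's theorem, a lattice of rank $k\ge1$ and determinant $\Delta$ has a nonzero vector of length at most $\sqrt k\,\Delta^{1/k}$. Hence $\det\Lambda_j\le(H\sqrt n)^k\det\Lambda_{j-1}$, and therefore $\det\Lambda_j\le(H\sqrt n)^n$ for every $j$. By the Cauchy–Binet formula, this number bounds all maximal minors of a basis of $\Lambda_j$. The entries of the reduced echelon basis of $V_j$ are, up to sign, ratios of these integer minors. So they have polynomial size.

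*Step 2: computing the models.* Let the columns of $E$ be the echelon basis of $V_{j-1}$, and put $T(y)=P_j(Ey)$. The zero set $Z$ of $T$ is a subspace, and $V_j=EZ$. Keep a list of integer points $y$, initially empty, and let $W\supset Z$ be the common kernel of the forms $\nabla T(y)$ for $y$ in the list.

Compute a basis of $W$. If $T$ vanishes at all its vectors, then $W=Z$. Otherwise take a basis vector $d$ with $T(d)\ne0$. The polynomial $y\mapsto\nabla T(y)d$ has degree less than $j$ and is nonzero at $y=d$. Starting from $y=d$, replace the coordinates of $y$ one at a time by numbers from $\{0,\dots,j-1\}$, keeping the value nonzero. Add the resulting point to the list. The dimension of $W$ decreases.

After at most $n$ rounds we have $V_j$, and we pass to its echelon basis. By Step 1 all numbers have polynomial size. Doing this for $j\le D$ and choosing nested bases of the annihilators of the $V_j$, we obtain a rational model of polynomial size.

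*Step 3: the procedure.* At each step the least value $q$ is among $0$, the weights, and the current finite numbers $q_i$ and $e_{is}q_i$. For zero weights and for the weights (8), these are polynomially many integers of polynomial bit length. For each candidate we solve the linear system (4), together with the equation $\sum_{q_i=\infty}\lambda_i=1$. Its coefficients always come from the original forms $a_i$ and $b_{is}$. There are at most $m+1$ steps. Theorems 3 and 4 complete the proof. □

## 8. Comparison remarks

The use of the first nonvanishing directional derivative goes back, in this setting, to the higher-order pseudoconvexity of Ginchev and Ivanov [8]. The structure of quasiconvex homogeneous polynomials behind Lemma 2 is known [2,4]. For smooth convex functions of finite type at a minimum, the flag of subspaces and the weighted principal part are due to Schulz [15]. Theorem 1 adapts that idea to quasiconvex functions, including stationary points which are not minimizers.

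With zero weights, our procedure is the reduction known for convex problems from Ben-Tal, Ben-Israel and Zlobec [5], Abrams and Kerzner [1], and Borwein and Wolkowicz [7], applied here to root gradients. Wang and Pang [19] used the length of such a reduction to obtain Hölder error bounds for convex quadratic systems. For higher degrees the length does not determine the exponent, because one constraint may act with different powers in different directions. The levels record these powers. To our knowledge, the exact formula for the order of a minimum, the test by arcs of degree $\nu+1$, and the polynomial-time computation of the order are new even for convex polynomial data.

For convex polynomial systems, Borwein, Li and Yao [6], using a theorem of Kollár [10], obtained the local error bound with exponent

$$\max\left\{\frac{2}{(2D-1)^n+1},\ \binom{n-1}{\lfloor(n-1)/2\rfloor}^{-1}D^{-n}\right\}.$$

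Corollary 1 replaces it by $D^{-\min(n,m)}$. The chain of inequalities used for sharpness is the standard example in this subject. Slot, Steurer and Wiedmer [16] minimize a convex polynomial approximately over a polyhedron in polynomial time. Theorem 8 concerns a different task, the exact analysis of a given point under any number of nonlinear quasiconvex constraints.

Our theorems do not contain those of [9], which assume generalized convexity only at the point and allow second-order directional derivatives that are not quadratic forms. Stronger hypotheses than these are needed for our conclusions. Example 5 shows this for Theorems 4 and 5. As for Theorem 8, every quartic form is quasiconvex at the origin, and deciding whether the origin minimizes it is co-NP-hard [12].

Finally, analyticity cannot be replaced by $C^\infty$ smoothness in Theorem 3. Let $\chi(x)=e^{-1/x}$ for $x>0$ and $\chi(x)=0$ otherwise. The origin minimizes $-x$ under the constraint $\chi(x)\le0$, but not under $\chi(-x)\le0$. Both constraints are quasiconvex, and all their derivatives at the origin coincide.

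## References

[1] R.A. Abrams, L. Kerzner, A simplified test for optimality, J. Optim. Theory Appl. 25 (1978) 161–170.

[2] A.A. Ahmadi, A. Olshevsky, P.A. Parrilo, J.N. Tsitsiklis, NP-hardness of deciding convexity of quartic polynomials and related problems, Math. Program. 137 (2013) 453–476.

[3] K.J. Arrow, A.C. Enthoven, Quasi-concave programming, Econometrica 29 (1961) 779–800.

[4] B. Bank, R. Mandel, Parametric Integer Optimization, Akademie-Verlag, Berlin, 1988.

[5] A. Ben-Tal, A. Ben-Israel, S. Zlobec, Characterization of optimality in convex programming without a constraint qualification, J. Optim. Theory Appl. 20 (1976) 417–437.

[6] J.M. Borwein, G. Li, L. Yao, Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets, SIAM J. Optim. 24 (2014) 498–527.

[7] J.M. Borwein, H. Wolkowicz, Regularizing the abstract convex program, J. Math. Anal. Appl. 83 (1981) 495–530.

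[8] I. Ginchev, V.I. Ivanov, Higher-order pseudoconvex functions, in: I.V. Konnov, D.T. Luc, A.M. Rubinov (Eds.), Generalized Convexity and Related Topics, Lecture Notes in Econom. and Math. Systems, vol. 583, Springer, 2007, pp. 247–264.

[9] I. Ginchev, V.I. Ivanov, Second-order optimality conditions for problems with $C^1$ data, J. Math. Anal. Appl. 340 (2008) 646–657.

[10] J. Kollár, An effective Łojasiewicz inequality for real polynomials, Period. Math. Hungar. 38 (1999) 213–221.

[11] O.L. Mangasarian, Nonlinear Programming, Classics Appl. Math., vol. 10, SIAM, Philadelphia, 1994.

[12] K.G. Murty, S.N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, Math. Program. 39 (1987) 117–129.

[13] H. Schichl, A. Neumaier, Transposition theorems and qualification-free optimality conditions, SIAM J. Optim. 17 (2006) 1035–1055.

[14] A. Schrijver, Theory of Linear and Integer Programming, Wiley, Chichester, 1986.

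[15] H. Schulz, Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms, Indiana Univ. Math. J. 40 (1991) 1267–1275.

[16] L. Slot, D. Steurer, M. Wiedmer, Hesse's redemption: Efficient convex polynomial programming, arXiv:2511.03440, 2025.

[17] M. Studniarski, Necessary and sufficient conditions for isolated local minima of nonsmooth functions, SIAM J. Control Optim. 24 (1986) 1044–1049.

[18] S. Suzuki, Karush–Kuhn–Tucker type optimality condition for quasiconvex programming in terms of Greenberg–Pierskalla subdifferential, J. Global Optim. 79 (2021) 191–202.

[19] T. Wang, J.-S. Pang, Global error bounds for convex quadratic inequality systems, Optimization 31 (1994) 1–12.
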